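# Fast Errors and Optimal Sequential Sampling from Larger Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with correct i.i.d. Gaussian priors samples all her options simultaneously, at a constant cost per unit time. Fudenberg, Strack and Strzalecki proved that with two options her slower choices are less accurate. We show that two is the only menu size for which this holds at every cost: with any larger menu it fails once the cost is high enough. With three options and a high cost, errors are faster than correct choices on average. At any fixed cost the reversal becomes complete as the menu grows: correct choices become rare, and the probability that an error is faster than an independently drawn correct choice tends to one. If instead the menu is fixed and the cost vanishes, this probability tends to zero.

## 1 Introduction

A subject who makes many similar decisions is sometimes quick and sometimes slow, and she does not always pick the item that is best for her. An observer may want to know which of her choices to trust. Fudenberg, Strack and Strzalecki (2015, 2018), henceforth FSS, answer this question with the uncertain-difference drift-diffusion model (DDM). Their agent has Gaussian priors about two utilities, watches a Brownian signal of each, and stops optimally. They prove that her slower choices are less likely to be correct, whatever the cost of time, the prior variance and the noise.

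The explanation does not seem to depend on the size of the menu. Learning slows down as beliefs become precise, so an agent who is still undecided accepts weaker and weaker evidence. One might therefore expect the theorem to hold for any number $n$ of options.

We show that it holds for no $n\ge3$. We change nothing in the model except $n$.

1. For every $n\geq3$ and every sufficiently high cost, the choices made before a certain time are strictly less accurate than those made after it (Theorem 1).
2. For $n=3$ and sufficiently high cost, errors are faster than correct choices, both in mean and throughout any prescribed central range of the distribution of decision times (Theorem 2).
3. For every fixed cost, the times of errors and of correct choices separate completely as $n\to\infty$, with the errors coming first (Theorem 3).
4. For every fixed $n$, they separate in the opposite order as the cost vanishes (Theorem 4).

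The reason is that a larger menu makes a new kind of slow decision possible. With two options, an undecided agent has found out little about which is best. With three, she may be undecided between two front-runners after the third has fallen far behind. She has then made progress, although not of the kind that makes her stop. This force works against the declining standard of evidence, and it can be the stronger of the two.

The binary problem goes back to Chernoff (1961) and Bather (1962). Ekström and Vaicenavicius (2015) prove that confidence thresholds decline in binary testing with general priors and 0–1 loss. For larger menus, Tajima, Drugowitsch, Patel and Pouget (2019) derive and compute optimal policies, whose boundaries are nonlinear and depend on time. Ke, Tang, Villas-Boas and Zhang (2019) study the geometry of a stationary parallel search problem, a version of which is our high-cost limit. We know of no earlier theorem on how accuracy varies with decision time in the Gaussian model with $n\ge3$.

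Fast errors are usually explained by variation in starting points (Laming, 1968). In that spirit, Linn et al. (2024) show that the earliest decisions in a large group reflect initial biases. Our agent has no bias, although the proof of Theorem 1 uses the same principle that fast exits follow shortest paths. Gonçalves (2024) obtains non-monotone relations between speed and accuracy by varying the complexity of the problem. Here all parameters are the same in every trial.

## 2 Choice Processes

### 2.1 Observables

There are $n\ge2$ options with utilities $\theta^1,\dots,\theta^n$, drawn anew in each trial. The analyst records the decision time $\tau$ and whether the event $\mathcal C$ occurred that the best option was chosen. Let $F$ be the cdf of $\tau$. Let $F^+$ and $F^-$ be its cdfs conditional on a correct choice and on an error, and let $\tau^+$ and $\tau^-$ be independent draws from $F^+$ and $F^-$.

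### 2.2 Speed and Accuracy

**Definition 1.** There is *speed-accuracy complementarity* if $\mathbb P(\mathcal C\mid\tau=t)$ is nonincreasing in $t$.

This is the property established for $n=2$ in the proof of Theorem 5 of FSS (2015), where it is called subjective complementarity. As in their Fact 1, it orders the two conditional distributions.

**Fact 1.** If $0<\mathbb P(\mathcal C)<1$, then
$$F^-(t)-F^+(t)=\frac{\operatorname{Cov}(\mathbf 1_{\mathcal C},\mathbf 1_{\{\tau>t\}})}{\mathbb P(\mathcal C)(1-\mathbb P(\mathcal C))}.$$
Hence complementarity implies $F^-\le F^+$, and with it $\mathbb E\tau^-\ge\mathbb E\tau^+$ and $\mathbb P(\tau^-<\tau^+)\le1/2$.

Theorems 1–3 contradict even the weaker property $F^-\le F^+$.

## 3 Optimal Stopping

### 3.1 The Model

The utilities are i.i.d. $\mathcal N(X_0,\sigma_0^2)$, and the agent knows this. She observes
$$dZ^i_t=\theta^i\,dt+\alpha\,d\tilde B^i_t,\qquad i=1,\dots,n,$$
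where the $\tilde B^i$ are Brownian motions independent of each other and of $\theta$. Let $X^i_t$ be her posterior mean of $\theta^i$. She uses the smallest stopping time that maximizes
$$\mathbb E\Big[\max_iX^i_\tau-c\tau\Big],$$
and then takes the option with the highest posterior mean, which we call the *leader*.

Subtract $X_0$ from all utilities, and measure utility in units of $\sigma_0$ and time in units of $\alpha^2/\sigma_0^2$. Then $X_0=0$ and $\sigma_0=\alpha=1$, and the flow cost becomes
$$\gamma=c\,\alpha^2/\sigma_0^3 .$$
We use these units throughout. A high $\gamma$ can mean that time is expensive, that signals are noisy, or that the options are expected to be similar.

**Fact 2.** Let $q(s)=s/(1-s)$. Put $W_s=X_{q(s)}$ for $s<1$ and $W_1=\theta$. Then $W$ is a standard $n$-dimensional Brownian motion on $[0,1]$. Moreover $\tau=q(\rho)$, where $\rho$ is the smallest optimal stopping time for the payoff
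$$Y_s=\max_iW^i_s-\gamma q(s).$$

This is the time change that FSS use for two options.

### 3.2 Costly Time

**Theorem 1.** For every $n\ge3$ there are $v,\lambda,\bar\gamma>0$ such that, for all $\gamma>\bar\gamma$ and $t=v/\gamma^2$, we have $\lambda<F(t)<1-\lambda$ and
$$\mathbb P(\mathcal C\mid\tau>t)-\mathbb P(\mathcal C\mid\tau\le t)\ \ge\ \lambda\Big(\mathbb P(\mathcal C)-\frac1n\Big)>0.$$
In particular, speed-accuracy complementarity fails.

When $\gamma$ is high, accuracy exceeds $1/n$ only by an amount of order $1/\gamma$. The theorem says that the advantage of slow choices is at least a fixed fraction of this amount, and that both groups contain a fixed share of the trials.

To see why, note that an agent with a high cost stops before learning has slowed appreciably. After rescaling, her problem approaches
$$\sup_\sigma\ \mathbb E[g(B_\sigma)-\sigma],\qquad g(x)=\max_ix_i-\frac1n\sum_ix_i, \tag{1}$$
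where $B$ is a standard Brownian motion. Let $\zeta$ be the smallest optimal time in (1), and call $G=g(B_\zeta)$ the *winning margin*. To first order, accuracy in excess of $1/n$ is proportional to $G$.

With two options $G$ is a constant, as in the DDM with constant boundaries. With three or more, the fastest decisions occur when one option pulls away from a level field, and this is exactly where $G$ is smallest. If two options rise together, the agent keeps sampling while both move away from the menu average.

For three options we can compare the two distributions beyond the fastest decisions.

**Theorem 2.** Let $n=3$ and $\varepsilon\in(0,1/2)$. For all sufficiently large $\gamma$, we have $\mathbb E\tau^-<\mathbb E\tau^+$ and
$$F^-(t)>F^+(t)\quad\text{for every $t$ with }\ \varepsilon\le F(t)\le1-\varepsilon .$$

The proof maps the continuation region of (1) conformally onto a disc. A reflection coupling then shows that $\zeta$ is strictly stochastically increasing in $G$.

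### 3.3 Large Menus

A large menu produces a reversal at any cost.

**Theorem 3.** Fix $\gamma>0$. There are times $t_n\sim\big(\log n/(2\gamma^2)\big)^{1/4}$ such that, as $n\to\infty$:

1. $\mathbb E|\tau^--t_n|\to0$;
2. $\mathbb P(\tau^+>t_n+t_n^a)\to1$ for every $a\in(0,1)$.

Consequently $\mathbb P(\tau^-<\tau^+)\to1$ and $\mathbb E\tau^+-\mathbb E\tau^-\to\infty$.

In this limit the agent seldom finds the very best option. She almost always stops near $t_n$, when some option moves unusually far ahead. In rare trials none does, and she goes on sampling. Just after $t_n$, the chance that the leader is best grows at a faster exponential rate than the chance of still sampling decays. Nearly all correct choices therefore come from these long trials. The main step of the proof is a lower bound on their probability, obtained without solving for the optimal policy.

### 3.4 Cheap Time

For a fixed menu, errors are slow when the cost is low enough.

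**Theorem 4.** Fix $n\ge2$. As $\gamma\to0$, we have $F^+(\gamma^{-1/10})\to1$ and $F^-(\gamma^{-1/10})\to0$. Consequently $\mathbb P(\tau^-<\tau^+)\to0$.

Here the agent errs mainly when the best two options are nearly tied, and those trials are long. Together, Theorems 3 and 4 show that the model places no nontrivial bound on $\mathbb P(\tau^-<\tau^+)$ that holds for all menu sizes and costs.

## 4 Conclusion

The cost-free prediction that slow choices are less accurate is special to binary choice. With three options, raising the cost of time moves the same optimizing agent from slow errors to fast errors. Swensson (1972) and Luce (1986) describe such a switch when subjects are urged to be quick. That evidence is largely from binary tasks, so our results do not explain it, but they predict a similar switch in ternary tasks.

Our thresholds on $\gamma$ and $n$ are not explicit, and we do not claim that accuracy increases at every $t$. We also leave open whether Theorem 2 extends to each $n\ge4$, and whether Definition 1 holds exactly for $n\ge3$ at low cost.

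# Appendix: Proofs

## A General Results

Write $\varphi$ and $\Phi$ for the standard normal density and cdf, and let $\bar\Phi=1-\Phi$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

Each payoff process below is continuous, has an integrable supremum, and tends to $-\infty$ at the end of the horizon. We use the standard facts that its Snell envelope (the value process) is a right-continuous supermartingale, and that the first time the envelope equals the payoff is the smallest optimal stopping time (Shiryaev, 1978, Chapter 3; Peskir and Shiryaev, 2006, Section 2). Stopping times with infinite expected cost have payoff $-\infty$ and can be ignored.

**Proof of Fact 1.** Expand the covariance by conditioning on $\mathcal C$. Under complementarity it is the covariance of a nonincreasing and a nondecreasing function of $\tau$, so it is nonpositive. ∎

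**Proof of Fact 2.** We have $X_t=Z_t/(1+t)$. The coordinates are independent centered Gaussian processes, and for $t\le t'$,
$$\operatorname{Cov}(X^i_t,X^i_{t'})=\operatorname{Cov}(X^i_t,\theta^i)=t/(1+t).\qquad ∎$$

Given $W_s$, option $i$ is best with probability $\Psi_i(W_s/\sqrt{1-s})$, where
$$\Psi_i(y)=\int\varphi(z)\prod_{j\ne i}\Phi(z+y_i-y_j)\,dz .$$
This probability is largest for the leader. Denote the largest value by $\Pi_s$. As a maximum of bounded martingales, $\Pi$ is a submartingale. The conditional probability of $\mathcal C$ at the time of choice is $\Pi_\rho$.

## B Costly Time

### B.1 The Limit Problem

**Lemma 1.** Fix $n$. The problems with different $\gamma$ can be realized on one probability space so that, as $\gamma\to\infty$,
$$\gamma^2\tau\to\zeta\quad\text{and}\quad\gamma(\Pi_\rho-1/n)\to\kappa G\qquad\text{in }L^2,$$
where $\kappa=n\int\varphi^2\Phi^{n-2}>0$.

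*Proof.* Fix a Brownian motion $B$ and put $W_s=B_{\gamma^2s}/\gamma$. Multiply the payoff by $\gamma$ and subtract the average coordinate, which is a martingale. The problem becomes
$$\sup_{\sigma<\gamma^2}\mathbb E[g(B_\sigma)-Q_\gamma(\sigma)],\qquad Q_\gamma(v)=\frac{v}{1-v/\gamma^2}.$$
Let $\zeta_\gamma$ be its smallest optimal time, so that $\gamma^2\tau=Q_\gamma(\zeta_\gamma)$. Problem (1) is the case $\gamma=\infty$.

On $\{\zeta_\gamma>v\}$, let $y$ be the conditional expectation at time $v$ of the remaining cost $Q_\gamma(\zeta_\gamma)-Q_\gamma(v)$. By optimality, $y$ is at most the conditional expectation of $|B_{\zeta_\gamma}-B_v|$. Since $Q_\gamma'\ge1$, the latter is at most $\sqrt{ny}$. Thus $y\le n$, and iterating Markov's inequality gives
$$\mathbb P\big(Q_\gamma(\zeta_\gamma)>2nk\big)\le2^{-k}\qquad\text{for all integers $k\ge0$ and all }\gamma\le\infty. \tag{2}$$
In particular, $\zeta$ and $\sup_{v\le\zeta}|B_v|$ have moments of all orders.

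The marginal cost $Q'_\gamma$ decreases in $\gamma$, so the continuation region grows with $\gamma$. Hence $\zeta_\gamma$ increases to a stopping time $\zeta'\le\zeta$. For $k<\gamma^2$,
$$\mathbb E[g(B_{\zeta_\gamma})-\zeta_\gamma]\ge\mathbb E[g(B_{\zeta_\gamma})-Q_\gamma(\zeta_\gamma)]\ge\mathbb E[g(B_{\zeta\wedge k})-Q_\gamma(\zeta\wedge k)].$$
Let $\gamma\to\infty$ and then $k\to\infty$. By dominated convergence $\zeta'$ is optimal in (1), so $\zeta'=\zeta$. With (2), this gives the first limit.

The function $\Psi_i$ has bounded second derivatives, and
$$\Psi_i(y)=\tfrac1n+\kappa\big(y_i-\tfrac1n\textstyle\sum_jy_j\big)+O(|y|^2).$$
Substitute $y=\gamma^{-1}\sqrt{1+\tau}\,B_{\zeta_\gamma}$. The moment bounds give the second limit. ∎

Problem (1) depends only on the projection of $B$ on $H=\{x:\sum_ix_i=0\}$. From now on $B$ denotes this projection. On $H$ we have $g(x)=\max_ix_i$. Define
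$$u(x)=\sup_\sigma\mathbb E[g(x+B_\sigma)-\sigma],\qquad S_i=\{x\in H:u(x)=x_i\}.$$
Then $\zeta$ is the hitting time of $\bigcup_iS_i$. We need three properties of these sets.

* Since $u$ is finite, convex and at least $x_i$, the set $S_i$ is closed and convex. It is invariant under permutations that fix $i$, and it is nonempty because $\zeta<\infty$.
* Since $u(x)-x_i$ is nondecreasing in the differences $x_j-x_i$, the set $S_i$ is closed under adding any $y\in H$ with $y_i=\max_jy_j$.
* No point with a tie for the lead lies in any $S_i$. At such a point, waiting a time $h$ gains at least $\sqrt{h/\pi}-h$.

It follows that $\zeta>0$. The law of $\zeta$ has no atoms, because boundaries of convex sets are Lebesgue null. Lemma 1 therefore gives
$$\gamma\operatorname{Cov}(\mathbf 1_{\mathcal C},\mathbf 1_{\{\gamma^2\tau>v\}})\to\kappa\operatorname{Cov}(G,\mathbf 1_{\{\zeta>v\}})\quad\text{uniformly in }v. \tag{3}$$

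### B.2 Proof of Theorem 1

Let $d=\inf\{x_1:x\in S_1\}$, so that $G\ge d$. Let $\mathbf e=(1,-\frac1{n-1},\dots,-\frac1{n-1})$. Averaging over permutations shows that $x\in S_1$ implies $x_1\mathbf e\in S_1$. Hence $d\mathbf e\in S_1$ and $d>0$. Put $r=d|\mathbf e|$. On $H$ we have $\langle x,\mathbf e\rangle=x_1|\mathbf e|^2$, so by symmetry $g(x)\le|x|/|\mathbf e|$.

*The fastest choices have margin $d$.* Fix $\eta>0$. By the second property above, $S_1$ contains a ball of $H$ lying in $\{|x|<r+\eta\}$. Thus, for $v\le1$,
$$\mathbb P(\zeta\le v)\ge\mathbb P(B_v\in S_1)\ge c_0e^{-(r+\eta)^2/2v}.$$
Let $M_v=\sup_{w\le v}|B_w|$. By Lévy's inequality and the Gaussian tail bound, as $v\to0$,
$$\mathbb E[M_v;\,M_v>r+2\eta]\le e^{-(1+o(1))(r+2\eta)^2/2v}=o\big(\mathbb P(\zeta\le v)\big).$$
So $\limsup_{v\to0}\mathbb E[G\mid\zeta\le v]\le(r+2\eta)/|\mathbf e|$. As $\eta$ is arbitrary, $\mathbb E[G\mid\zeta\le v]\to d$.

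*The average margin exceeds $d$.* Since $n\ge3$, the space $H$ contains the ray through $(1,1,-\frac2{n-2},\dots,-\frac2{n-2})$. All its points have a tie for the lead, so it lies in the open continuation region. With positive probability $B$ stays close to this ray during $[0,1]$ and travels far enough that $\zeta>1$ and $g(B_1)>d$. On this event the conditional expectation of $G$ exceeds $d$, because $g(B_{v\wedge\zeta})$ is a uniformly integrable submartingale. Since $G\ge d$ always, $\mathbb EG>d$.

Choose $v$ so small that $\mathbb E[G\mid\zeta\le v]<\mathbb EG$. Then $0<\mathbb P(\zeta\le v)<1$. With $t=v/\gamma^2$, Lemma 1 gives $F(t)\to\mathbb P(\zeta\le v)$ and
$$\gamma\big[\mathbb P(\mathcal C\mid\tau>t)-\mathbb P(\mathcal C\mid\tau\le t)\big]\to\kappa\big(\mathbb E[G\mid\zeta>v]-\mathbb E[G\mid\zeta\le v]\big)>0.$$
Also $\gamma(\mathbb P(\mathcal C)-1/n)\to\kappa\,\mathbb EG\in(0,\infty)$. Any small enough $\lambda$ now works. ∎

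### B.3 Proof of Theorem 2

We first need coordinates for the continuation region. This step is only a tool, and it follows the classical complex-variable approach to planar obstacle problems (see Shapiro, 1992).

Label the options $j=-1,0,1$ and set
$$\omega=e^{2\pi i/3},\qquad\mu=\sqrt{2/3},\qquad\beta=2\pi/\sqrt3,\qquad K=3\mu/\beta .$$
The map $z=\mu\sum_j\omega^jx_j$ is an isometry from $H$ onto $\mathbb C$, with inverse $x_j=\mu\operatorname{Re}(\bar\omega^jz)$. On the unit disc define
$$\Lambda(\xi)=K\int_0^\xi\frac{dw}{1+w^3}=\frac\mu\beta\sum_j\omega^j\log(1+\bar\omega^j\xi).$$

**Lemma 2.** For $n=3$, $\Lambda$ maps the disc conformally onto the continuation region of (1). For $|\phi|<\pi/3$,
$$g(\Lambda(e^{i\phi}))=\frac13+\frac1{3\beta}\log\Big(1+\frac3{2\cos\phi-1}\Big). \tag{4}$$

*Proof.* Consider the disjoint convex sets
$$\tilde S_j=\Big\{x\in H:\ x_j\ge\tfrac12+\beta^{-1}\log\sum_{k\ne j}e^{\beta x_k}\Big\}.$$
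Their boundaries $\Gamma_j$ are strictly convex curves. The complement $\Omega$ of their union is star-shaped about $0$.

*The image of $\Lambda$ is $\Omega$.* Since $\operatorname{Re}\Lambda'>0$ on the disc, $\Lambda$ is injective. It satisfies $\Lambda(\omega\xi)=\omega\Lambda(\xi)$ and tends to infinity at the three points $-\omega^j$. It extends analytically, with nonzero derivative, across the three arcs between them.

For $|\phi|<\pi/3$ put $r_j=2\cos(\phi/2-\pi j/3)>0$. Then $1+\bar\omega^je^{i\phi}=r_je^{i(\phi/2-\pi j/3)}$, so
$$\Lambda(e^{i\phi})=\frac\mu\beta\Big(\sum_j\omega^j\log r_j+\frac\pi{\sqrt3}\Big).$$
Up to a common constant, this point has coordinates $x_j=\beta^{-1}\log r_j+\frac12\mathbf 1_{\{j=0\}}$. We have $r_0=r_1+r_{-1}$, and $r_1/r_{-1}$ ranges over $(0,\infty)$, so this arc is mapped onto $\Gamma_0$. The image of the disc thus has boundary $\bigcup_j\Gamma_j$ and contains $0$, so it equals $\Omega$. Formula (4) follows from $r_0^2=2+2\cos\phi$ and $r_1r_{-1}=2\cos\phi-1$.

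*Verification.* Let $\chi$ be holomorphic on $\Omega$ with
$$\chi'(\Lambda(\xi))=K\int_0^\xi\frac{w\,dw}{1+w^3},$$
and put $\tilde u(z)=|z|^2/2+\operatorname{Re}\chi(z)$. Then $\frac12\Delta\tilde u=1$. Since $\chi''(\Lambda(\xi))=\xi$, the Hessian of $\tilde u$ has eigenvalues $1\pm|\xi|\in(0,2)$.

The gradient of $\tilde u$ is $z+\overline{\chi'(z)}$. Along $\xi=e^{i\phi}$ its derivative in $\phi$ is
$$K\Big(\frac{i\xi}{1+\xi^3}-\frac{i\xi^{-2}}{1+\xi^{-3}}\Big)=0,$$
and at $\xi=1$ it equals $K\int_0^1(1-w+w^2)^{-1}dw=\mu$. So on $\Gamma_0$ it equals the gradient of $x_0$. Since $\tilde u(\omega z)=\tilde u(z)$, we can choose the additive constant in $\chi$ so that $\tilde u$ and $x_j$ agree to first order on $\Gamma_j$ for every $j$.

Extend $\tilde u$ by $x_j$ on $\tilde S_j$. The extension has a Lipschitz gradient and is convex. Hence $\tilde u\ge g$, and strict convexity makes the inequality strict in $\Omega$. Every point of $\Omega$ is within a bounded distance of a unit disc contained in some $\tilde S_j$. So $\nabla\tilde u$ is bounded, and the exit time from $\Omega$ is integrable. Itô's formula, which applies after mollification, gives for every integrable stopping time $\sigma$
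$$\mathbb E[g(B_\sigma)-\sigma]=\tilde u(0)-\mathbb E(\tilde u-g)(B_\sigma)-\mathbb E\int_0^\sigma\mathbf 1_{\{B_v\notin\Omega\}}\,dv .$$
The exit time from $\Omega$ is therefore optimal, and no optimal time precedes it. ∎

**Lemma 3.** For $n=3$, $\operatorname{Cov}(G,\mathbf 1_{\{\zeta>v\}})>0$ for every $v>0$.

*Proof.* We use conformal invariance and the skew-product representation of planar Brownian motion (Revuz and Yor, 1999, Section V.2), together with the familiar device of coupling by reflection.

Let $\Xi$ be a planar Brownian motion from $0$, and let $T$ be its exit time from the unit disc. By Lemma 2, $(B_\zeta,\zeta)$ has the law of $\big(\Lambda(\Xi_T),\int_0^T|\Lambda'(\Xi_t)|^2dt\big)$.

Write $\Xi_t/\Xi_T=R_te^{iA_t}$, with $A$ continuous on $(0,T]$ and $A_T=0$. By rotation invariance, $\Xi_T$ is uniform and independent of $(R,A)$. Given $R$, the process $A$, read backward from $T$ in the clock $\int_t^TR_w^{-2}dw$, is a standard Brownian motion.

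By the symmetries of $\Lambda$, we may take the exit angle $\phi$ to be uniform on $(0,\pi/3)$. Then $G$ is the strictly increasing function (4) of $\phi$, and $\zeta$ equals
$$\zeta(\phi,A)=\int_0^T\frac{K^2\,dt}{1+R_t^6+2R_t^3\cos3(\phi+A_t)} .$$
It suffices to show that $\mathbb P(\zeta(\phi,A)>v)$ is strictly increasing in $\phi$.

*Coupling.* Let $0<\phi<\phi'<\pi/3$ and $\psi=(\phi+\phi')/2$. Going backward from $T$, let $\sigma$ be the first time at which $\phi+A_t$ leaves $(\psi-\pi/3,\psi)$. Define
$$A'_t=-A_t\ \text{ for }t\ge\sigma,\qquad A'_t=A_t-2A_\sigma\ \text{ for }t<\sigma .$$
By the reflection principle, $(R,A')$ has the same law as $(R,A)$.

For $t\le\sigma$, the angles $\phi'+A'_t$ and $\phi+A_t$ differ by $0$ or $2\pi/3$, so the two integrands agree. For $t>\sigma$, these angles are $\psi+y$ and $\psi-y$ for some $y\in(0,\pi/3)$, and
$$\cos3(\psi-y)-\cos3(\psi+y)=2\sin3\psi\,\sin3y>0 .$$
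Hence $\zeta(\phi',A')>\zeta(\phi,A)$ almost surely.

*Strictness at $v$.* The function $I(\phi)=\int_0^1|\Lambda'(re^{i\phi})|^2dr$ is strictly increasing on $(0,\pi/3)$. Choose $T_0$ with $T_0I(\phi)<v<T_0I(\phi')$. For every $\eta>0$, the event
$$\sup_{t\le2T_0}|\Xi_t-t/T_0|<\eta$$
has positive probability. As $\eta\to0$, uniformly on this event, we have $T\to T_0$, $\sigma\to0$ and $R_t\to t/T_0$, while $A_t$ and $A_t'$ tend to $0$ for $t$ bounded away from zero. The two limiting radii avoid the poles of $\Lambda'$, so $\zeta(\phi,A)\to T_0I(\phi)$ and $\zeta(\phi',A')\to T_0I(\phi')$. Thus $\zeta(\phi,A)<v<\zeta(\phi',A')$ with positive probability. ∎

We can now prove Theorem 2. For large $\gamma$, the condition $\varepsilon\le F(t)\le1-\varepsilon$ confines $\gamma^2t$ to a fixed compact subset of $(0,\infty)$. On that set the covariance in Lemma 3 is continuous and positive. So (3) and Fact 1 give $F^-(t)>F^+(t)$. Finally, by Lemma 1,
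$$\gamma^3\operatorname{Cov}(\mathbf 1_{\mathcal C},\tau)\to\kappa\operatorname{Cov}(G,\zeta)=\kappa\int_0^\infty\operatorname{Cov}(G,\mathbf 1_{\{\zeta>v\}})\,dv>0,$$
so $\mathbb E\tau^+>\mathbb E\tau^-$ for large $\gamma$. ∎

## C Large Menus

Fix $\gamma$, and define $L$ by $n\bar\Phi(L)=1$, so that $L\sim\sqrt{2\log n}$. All statements in this section are for large $n$. Let $(\mathcal G_s)$ be the filtration of $W$, and let $U$ be the Snell envelope of $Y$. Write
$$Y_s=f(s)+D_s,\qquad f(s)=L\sqrt s-\gamma q(s),\qquad D_s=\max_iW^i_s-L\sqrt s .$$

### C.1 Gaussian Estimates

The function $e^{x^2/2}\bar\Phi(x)$ is decreasing and asymptotic to $1/(x\sqrt{2\pi})$. This gives:

* $n\bar\Phi(L+y)\le e^{-Ly}$ for $y\ge0$;
* $n\bar\Phi(L-y)\ge e^{Ly/2}$ for $0\le y\le L$;
* $n\bar\Phi(L+y)\sim e^{-Ly-y^2/2}$ for $|y|=o(L)$.

If $V,V'$ are jointly normal, standardized and have correlation $\varrho\ge0$, then considering $V+V'$ shows that, for $x\ge0$,
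$$\mathbb P(V\ge x,\,V'\ge x)\le\bar\Phi\Big(x\sqrt{\tfrac2{1+\varrho}}\Big)\le\bar\Phi(x)\exp\Big(-\frac{x^2}2\,\frac{1-\varrho}{1+\varrho}\Big). \tag{5}$$

Next, for $[s',s'']\subset[0,1]$ and $y\ge1/L$,
$$\mathbb P\big(W^1_s\ge L\sqrt s+y\text{ for some }s\in[s',s'']\big)\le\frac{2e}n\Big(1+L^2\big(\sqrt{s''}-\sqrt{s'}\big)\Big)e^{-Ly}. \tag{6}$$
To see this, cut the interval into pieces on which $\sqrt s$ varies by at most $L^{-2}$. A crossing in a piece with right endpoint $r$ forces $\sup_{s\le r}W^1_s\ge\sqrt r\,(L+y-1/L)$. By reflection, this has probability $2\bar\Phi(L+y-1/L)$.

Summing (6) over the options and integrating in $y$ gives $\mathbb E\sup_sD_s\le C\log L/L$. In the other direction, $\mathbb P(D_1<-y)\le\exp(-e^{Ly/2})$ for $0\le y\le L$, and $\mathbb E(\max_iW^i_1)^-\le2^{1-n}$. Hence $\mathbb ED_s=\sqrt s\,\mathbb ED_1\ge-C/L$.

### C.2 The Typical Decision Time

The strictly concave function $f$ is maximized at the point $s_0$ that solves $L(1-s_0)^2=2\gamma\sqrt{s_0}$. Put $t_n=q(s_0)$. Then
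$$1-s_0\sim\sqrt{2\gamma/L},\qquad t_n\sim\sqrt{L/(2\gamma)}\sim\big(\log n/(2\gamma^2)\big)^{1/4}.$$

**Lemma 4.** $\mathbb E|\tau-t_n|\to0$.

*Proof.* Since $\mathbb EY_\rho\ge\mathbb EY_{s_0}$, the bounds on $D$ give $\mathbb E[f(s_0)-f(\rho)]\le C\log L/L$. The function $t\mapsto f(t/(1+t))$ is concave, and its second derivative is at most $-c_0L^{-1/2}$ on $[t_n-1,t_n+1]$. Therefore
$$\mathbb E\min\{|\tau-t_n|^2,|\tau-t_n|\}\le CL^{-1/2}\log L\to0,$$
which implies the claim. ∎

### C.3 A Lower Bound on the Probability of a Long Trial

Fix $\varepsilon\in(0,1/4)$ and set
$$\delta=L^{-1/2-\varepsilon},\qquad N=\delta L^2=L^{3/2-\varepsilon},\qquad s_j=s_0+j\delta .$$
On $[s_{-1},s_3]$ we have $1-s\sim1-s_0$ and $-f''\asymp L^{3/2}$. It follows that
$$|f'|\le CL^{1-\varepsilon}\ \text{ on }[s_{-1},s_3],\qquad f\le f(s_0)-1\ \text{ on }[0,s_{-1}],\qquad q(s_1)-t_n\asymp t_n^{1-2\varepsilon}. \tag{7}$$

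The next lemma says that, with overwhelming probability, the agent insists on an unusually high leader up to time $s_2$.

**Lemma 5.** Fix $k\ge1$. For large $n$, with probability at least $1-e^{-L^2}$,
$$U_s>f(\max\{s,s_0\})+k/L\qquad\text{for all }s\le s_2 .$$

*Proof.* Fix $r\in[s_0,s_2]$. All estimates below are uniform in $r$. Put
$$h=L^{-2+\varepsilon/3},\qquad m=\lfloor L^{\varepsilon/3}\rfloor,\qquad r_j=r+jh,\qquad x=L+(k+3)/L .$$
Then $r_m\le s_3$, and $\nu:=n\bar\Phi(x)\to e^{-k-3}$. Let $E_{ij}=\{W^i_{r_j}\ge x\sqrt{r_j}\}$.

Consider the following continuation from time $r$. Stop at the first of $r_1,\dots,r_m$ at which some $E_{ij}$ occurs, and call this a success. If there is none, stop at $r_m$. By (7), $f$ varies by $O(L^{1-\varepsilon}mh)=o(1/L)$ on $[r,r_m]$. So a success pays at least $f(r)+(k+3-o(1))/L$.

The variables $p_i=\mathbb P(\bigcup_{j=1}^mE_{ij}\mid\mathcal G_r)$ are i.i.d., and the conditional probability of failure is at most $\exp(-\sum_ip_i)$. Let $b=\exp(-L^{\varepsilon/3}/8)$. For $j\ne j'$, the correlation of $W^1_{r_j}$ and $W^1_{r_{j'}}$ is at most $1-h/2$. So (5) and Bonferroni's inequality give
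$$n\,\mathbb Ep_1\ge m\nu(1-mb)\ge m\nu/2 .$$
To bound $\mathbb Ep_1^2$, take two conditionally independent continuations of $W^1$ after time $r$. Their values at any $r_j$ and $r_{j'}$ have correlation $r/\sqrt{r_jr_{j'}}\le1-h$. So (5) gives
$$n\,\mathbb Ep_1^2\le m^2\nu b .$$

Independent nonnegative variables satisfy
$$\mathbb P\Big(\sum_ip_i\le\sum_i\mathbb Ep_i-y\Big)\le\exp\Big(-\frac{y^2}{2\sum_i\mathbb Ep_i^2}\Big)$$
for $y>0$ (Maurer, 2003). Hence $\mathbb P(\sum_ip_i<m\nu/4)\le\exp(-\nu/(32b))$. It follows that, outside an event of probability at most $e^{-4L^2}$, both $\sum_ip_i\ge m\nu/4$ and $|W^1_r|\le3L$.

A failure pays at least $W^1_{r_m}-\gamma q(r_m)$. By the conditional Cauchy–Schwarz inequality, outside the exceptional event,
$$U_r\ge f(r)+\frac{k+3-o(1)}L-CLe^{-m\nu/8}\ \ge\ y_r:=f(r)+\frac{k+2}L .$$
Since $U_r\ge W^1_r-\gamma q(r)$ always, Cauchy–Schwarz also gives $\mathbb E(y_r-U_r)^+\le CLe^{-2L^2}$. The process $(y_r-U_s)^+$ is a submartingale in $s$. By Doob's inequality,
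$$\mathbb P\Big(\inf_{s\le r}U_s\le f(r)+\frac{k+1}L\Big)\le CL^2e^{-2L^2}.$$
Apply this to a grid of at most $L^2$ points of $[s_0,s_2]$ that contains both endpoints and has mesh at most $L^{-2}$. By (7), $f$ varies by less than $1/L$ between neighboring points. A union bound completes the proof. ∎

**Lemma 6.** $\mathbb P(\rho>s_2)\ge e^{-o(N)}$.

*Proof.* Fix $k\ge1$. Suppose that the event of Lemma 5 holds, that $D_s\le1$ on $[0,s_{-1}]$, and that $D_s\le k/L$ on $[s_{-1},s_2]$. By (7), $Y_s<U_s$ for all $s\le s_2$, so $\rho>s_2$.

The conditions on $D$ constrain each of the $n$ independent coordinates separately. By (6), a given coordinate violates them with probability at most $C(L^2e^{-L}+Ne^{-k})/n$, where $C$ does not depend on $k$. Hence, for large $n$,
$$\mathbb P(\rho>s_2)\ge\exp(-3CNe^{-k})-e^{-L^2}.$$
Since $N=o(L^2)$ and $k$ is arbitrary, the lemma follows. ∎

### C.4 Proof of Theorem 3

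Put
$$\eta=\frac N{40L},\qquad J(s)=\frac{L^2}2\,\frac{1-\sqrt s}{1+\sqrt s}.$$
The exponent $J$ is familiar from the study of coinciding Gaussian maxima (Ledford and Tawn, 1998). We have $J(s_1)\asymp L^{3/2}$ and $J(s_1)-J(s_2)\sim N/8$. Also $n\bar\Phi(L-\eta)=e^{N/40+o(N)}$.

*Early correct choices.* Among choices based on $\mathcal G_{s_1}$, the leader at $s_1$ is the most likely to be best. So $\mathbb P(\mathcal C,\rho\le s_1)$ is at most the probability that the same coordinate is largest in $W_{s_1}/\sqrt{s_1}$ and in $W_1$. In that event, either one of the two maxima is below $L-\eta$, or some coordinate is at least $L-\eta$ in both vectors. By (5),
$$\mathbb P(\mathcal C,\rho\le s_1)\le2e^{-n\bar\Phi(L-\eta)}+n\bar\Phi(L-\eta)\,e^{-(1-\eta/L)^2J(s_1)}\le e^{-J(s_1)+N/40+o(N)}. \tag{8}$$

*Late correct choices.* Let $E\in\mathcal G_{s_2}$ be the event that
$$\rho>s_2,\qquad D_{s_2}\ge-\eta,\qquad\mathbb P(D_1>\eta\mid\mathcal G_{s_2})\le\tfrac12 .$$
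The second condition fails with probability at most $e^{-n\bar\Phi(L-\eta)}$. By Markov's inequality, the third fails with probability at most $2e^{-N/40}$. Lemma 6 therefore gives $\mathbb P(E)\ge e^{-o(N)}$.

The leader at $s_2$ is best if it ends above $L+\eta$ and no other option does. These two events are independent given $\mathcal G_{s_2}$. Hence, on $E$,
$$\Pi_{s_2}\ge\frac12\,\bar\Phi\Big(\frac{L(1-\sqrt{s_2})+2\eta}{\sqrt{1-s_2}}\Big).$$
Half the square of the argument of $\bar\Phi$ is
$$J(s_2)+\frac{2\eta L}{1+\sqrt{s_2}}+\frac{2\eta^2}{1-s_2}=J(s_2)+\frac N{40}+o(N).$$
Since $\Pi$ is a submartingale and $\rho>s_2$ on $E$,
$$\mathbb P(\mathcal C)\ge\mathbb E[\Pi_\rho\mathbf 1_E]\ge\mathbb E[\Pi_{s_2}\mathbf 1_E]\ge e^{-J(s_2)-N/40-o(N)}. \tag{9}$$

Dividing (8) by (9) gives
$$F^+(q(s_1))\le e^{-N/8+N/20+o(N)}\to0 .$$
Given $a<1$, choose $\varepsilon$ with $1-2\varepsilon>a$. Part 2 then follows from (7).

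By Lemma 4, $\mathbb P(\rho>s_1)\to0$. Together with (8), this shows that $\mathbb P(\mathcal C)\to0$. Part 1 now follows from Lemma 4. ∎

## D Cheap Time

**Proof of Theorem 4.** We work in the original time scale, with the agent's filtration $(\mathcal F_t)$. Constants may depend on $n$. Let $T=\gamma^{-1/10}$ and $\sigma_t=(1+t)^{-1/2}$. Write the gap between the two highest posterior means as $\sqrt2\,\sigma_ty_t$, and let $\ell(y)=\int_y^\infty(z-y)\varphi(z)\,dz$. The expected regret from stopping at $t$ satisfies
$$\mathcal R_t:=\mathbb E[\max_i\theta^i\mid\mathcal F_t]-\max_iX^i_t\le\sqrt2\,(n-1)\,\sigma_t\,\ell(y_t).$$

*Most choices are made before $T$.* On $\{\tau>t\}$, optimality implies $\gamma\,\mathbb E[\tau-t\mid\mathcal F_t]\le\mathcal R_t$. Take $t=T/2$. With probability tending to one, $y_t\ge T^{1/4}$, and then $\mathcal R_t\le Ce^{-\sqrt T/2}=o(\gamma)$. So $F(T)\to1$. Since $\mathbb P(\mathcal C)\ge1/n$, also $F^+(T)\to1$.

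*Errors have probability at least $c_0\gamma^{1/2}$.* We have
$$\mathbb E\mathcal R_t=\big(1-\sqrt{t/(1+t)}\big)\,\mathbb E\max_i\theta^i\le C/t .$$
Comparing $\tau$ with the fixed time $\gamma^{-1/2}$ gives $\mathbb E\tau\le C\gamma^{-1/2}$.

For $t\ge1$, any choice based on $\mathcal F_t$ is wrong with probability at least $\mathbb E\bar\Phi(y_t)\ge c_0t^{-1/2}$. The last bound holds because the gap between the two largest of $n$ independent standard normals has a continuous density that is positive at zero. Hence
$$1-\mathbb P(\mathcal C)\ge c_0t^{-1/2}-\mathbb P(\tau>t)\ge c_0t^{-1/2}-C\gamma^{-1/2}/t .$$
Taking $t=M/\gamma$ for a large constant $M$ proves the claim.

*Errors before $T$ are much rarer.* Suppose the agent stops at $t\le T$. She could have waited a further time $9(1+t)$ and then chosen between the current top two options. The difference of their posterior means would have moved by a centered normal variable with variance $1.8\,\sigma_t^2$. Since this deviation is not profitable,
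$$\sqrt{1.8}\,\sigma_t\,\ell\big(y_t/\sqrt{0.9}\big)\le9\gamma(1+t).$$
Using $\ell(z)\ge c_0e^{-0.6z^2}$ for $z\ge0$, we get $e^{-2y_t^2/3}\le C\gamma^{17/20}$. Her posterior probability of error is therefore at most $(n-1)e^{-y_t^2/2}\le C\gamma^{3/5}$. It follows that $F^-(T)\le C\gamma^{3/5-1/2}\to0$. ∎

## References

Bather, J. A. (1962): "Bayes procedures for deciding the sign of a normal mean," *Proceedings of the Cambridge Philosophical Society*, 58.

Chernoff, H. (1961): "Sequential tests for the mean of a normal distribution," *Proceedings of the Fourth Berkeley Symposium*, 1.

Ekström, E., and J. Vaicenavicius (2015): "Bayesian sequential testing of the drift of a Brownian motion," arXiv:1509.00675.

Fudenberg, D., P. Strack, and T. Strzalecki (2015): "Stochastic choice and optimal sequential sampling," arXiv:1505.03342.

Fudenberg, D., P. Strack, and T. Strzalecki (2018): "Speed, accuracy, and the optimal timing of choices," *American Economic Review*, 108, 3651–3684.

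Gonçalves, D. (2024): "Speed, accuracy, and complexity," working paper.

Ke, T. T., W. Tang, J. M. Villas-Boas, and Y. Zhang (2019): "Parallel search for information," arXiv:1905.06485.

Laming, D. R. J. (1968): *Information Theory of Choice-Reaction Times*. Academic Press.

Ledford, A. W., and J. A. Tawn (1998): "Concomitant tail behaviour for extremes," *Advances in Applied Probability*, 30.

Linn, S., S. D. Lawley, B. R. Karamched, Z. P. Kilpatrick, and K. Josić (2024): "Fast decisions reflect biases, slow decisions do not," arXiv:2401.00306.

Luce, R. D. (1986): *Response Times*. Oxford University Press.

Maurer, A. (2003): "A bound on the deviation probability for sums of non-negative random variables," *Journal of Inequalities in Pure and Applied Mathematics*, 4.

Peskir, G., and A. Shiryaev (2006): *Optimal Stopping and Free-Boundary Problems*. Birkhäuser.

Revuz, D., and M. Yor (1999): *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

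Shapiro, H. S. (1992): *The Schwarz Function and Its Generalization to Higher Dimensions*. Wiley.

Shiryaev, A. N. (1978): *Optimal Stopping Rules*. Springer.

Swensson, R. G. (1972): "The elusive tradeoff: Speed vs accuracy in visual discrimination tasks," *Perception & Psychophysics*, 12.

Tajima, S., J. Drugowitsch, N. Patel, and A. Pouget (2019): "Optimal policy for multi-alternative decisions," *Nature Neuroscience*, 22, 1503–1511.
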